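# EXACT PARAMETER CONDITIONS FOR BOUNDED AND UNBOUNDED ISHIKAWA SEQUENCES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Ishikawa sequence
$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-s_n)x_n+s_nTx_n\big)$$
of a nonexpansive mapping $T:D\to X$ in a real normed space, where $0\le t_n\le\bar t<1$, $\sum t_n=\infty$ and $0\le s_n\le1$. Put $q_n=t_n(1-s_n)$ and
$$\theta_n=\max_{1\le m\le n}\frac{\sum_{j=m}^n t_j(s_j-t_j)^+}{1+\sum_{j=m}^n q_j(1-q_j)}.$$
We determine the parameters for which each of three conclusions holds for all $X$, $D$, $T$ and $\{x_n\}$:

(a) $\|x_n-Tx_n\|\to\inf_{x\in D}\|x-Tx\|$, if and only if $\theta_n\to0$;

(b) $\|x_n-Tx_n\|\to0$ whenever this infimum is zero, if and only if $\{\theta_n\}$ is bounded;

(c) $\|x_n-Tx_n\|\to0$ whenever $\{x_n\}$ is bounded, if and only if $\theta_n=o(t_1+\dots+t_n)$.

This extends a theorem of Kang, Cho and Zhou to unbounded sequences and replaces its condition on $\{s_n\}$ by an exact one. For constant parameters $t\in(0,1)$ and $s\in[0,1]$, the conclusion in (a) holds precisely when $s\le t$. We also give explicit residual estimates for arbitrary parameters in $[0,1]$.

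*2020 Mathematics Subject Classification:* Primary 47J26; Secondary 47H09, 47H10.

*Key words and phrases:* nonexpansive mapping, Ishikawa sequence, minimal displacement, asymptotic regularity, rate of convergence.

---

Throughout, $D$ is a nonempty subset of a real normed space $X$, and $T:D\to X$ is nonexpansive, so that $\|Tx-Ty\|\le\|x-y\|$ on $D$. The *minimal displacement* of $T$ is
$$\delta(T)=\inf_{x\in D}\|x-Tx\|.$$
Given $t_n,s_n\in[0,1]$, an *Ishikawa sequence* [9] is a sequence $\{x_n\}$ in $D$ such that
$$y_n=(1-s_n)x_n+s_nTx_n\in D,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n\qquad(n\ge1).$$
We write $r_n=\|x_n-Tx_n\|$. The classical hypothesis on the step sizes is
$$0\le t_n\le\bar t<1,\qquad\sum_{n=1}^\infty t_n=\infty.\tag{1}$$

In 1976, Ishikawa [10] showed under (1) that $r_n\to0$ if $\{x_n\}$ is bounded and $s_n=0$. In 1996, Deng [8] allowed $\sum s_n<\infty$. In 2004, Kang, Cho and Zhou [11] obtained the following extension.

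**Theorem KCZ.** *Assume (1). Suppose either that $s_n\to0$ and $\sum t_ns_n<\infty$, or that $s_n$ is a constant in $[0,1)$. Then $r_n\to0$ for every bounded Ishikawa sequence.*

Other sufficient conditions have appeared since. A lemma of Suzuki [17] gives the same conclusion when $t_n$ stays away from $0$ and $1$, $s_{n+1}-s_n\to0$ and $\limsup s_n<1$. For self-mappings of a bounded convex set and $s_n=0$, Cominetti, Soto and Vaisman [6] proved the estimate
$$r_{n+1}\le\operatorname{diam}(D)\Big(\pi\sum_{j\le n}t_j(1-t_j)\Big)^{-1/2}$$
conjectured by Baillon and Bruck [1]. On such sets, Bravo, Cominetti and Pavez-Signé [5] proved $r_n\to0$, with an explicit estimate, when $\sum t_n(1-t_n)=\infty$, $s_n\to0$ and $\sum t_ns_n<\infty$.

All these results concern bounded sequences. For $s_n=0$, Borwein, Reich and Shafrir [2] removed that restriction in 1992; see [12] for a quantitative version.

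**Theorem BRS.** *Let $D$ be closed and convex, with $T(D)\subset D$. If (1) holds and $s_n=0$ for all $n$, then $r_n\to\delta(T)$.*

Two questions remain. Does Theorem KCZ have a counterpart for unbounded sequences? And which sequences $\{s_n\}$ are admissible, with or without boundedness?

One numerical sequence answers both. With $a^+=\max\{a,0\}$, put
$$q_n=t_n(1-s_n),\qquad w_n=q_n(1-q_n),\qquad e_n=t_n(s_n-t_n)^+ .$$
For an interval $I=[m,n]$ of positive integers, let $\tau(I)$, $Q(I)$, $W(I)$ and $E(I)$ be the sums over $I$ of $t_j$, $q_j$, $w_j$ and $e_j$, respectively. Define
$$\tau_n=\sum_{j=1}^nt_j,\qquad\theta_n=\max_{1\le m\le n}\frac{E([m,n])}{1+W([m,n])},\qquad\Theta=\limsup_{n\to\infty}\theta_n .$$
For fixed parameters, we say that an assertion *always holds* if it holds for every $X$, $D$, $T$ and every Ishikawa sequence with those parameters.

**Theorem 1.** *Assume (1), and let $\{s_n\}$ be any sequence in $[0,1]$.*

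(a) *The relation $r_n\to\delta(T)$ always holds if and only if $\theta_n\to0$.*

(b) *The implication "$\delta(T)=0\Rightarrow r_n\to0$" always holds if and only if $\{\theta_n\}$ is bounded.*

(c) *The implication "$\{x_n\}$ is bounded $\Rightarrow r_n\to0$" always holds if and only if $\theta_n/\tau_n\to0$.*

*When one of these conditions fails, the corresponding assertion fails for an isometric self-mapping of a closed convex subset of a Banach space. In (c), this subset can be taken bounded.*

The sufficiency parts follow from estimates that do not require (1). Put
$$\sigma_n=\sum_{j=1}^n\big(t_j(1-t_j)+t_j^2s_j(1-s_j)\big),\qquad\ell_n=\sum_{j=1}^nt_j(1+s_j),\qquad L_n=1+10\max_{k\le n}\sqrt{\theta_k}.$$

**Theorem 2.** *Let $\{x_n\}$ be an Ishikawa sequence with arbitrary $t_n,s_n\in[0,1]$.*

(a) *If $\sigma_n>0$, then for every $z\in D$,*
$$r_{n+1}\le L_n\Big(\|z-Tz\|+\frac{6\|x_1-z\|}{\sqrt{\sigma_n}}\Big).$$

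(b) *If $\sigma_n>0$ and all the points $Tx_k$, $Ty_k$ lie within distance $\kappa$ of $x_1$, then $r_{n+1}\le3\kappa L_n/\sqrt{\sigma_n}$.*

(c) *If $\sigma_n\to\infty$ and $\Theta<\infty$, then $\nu=\lim_n\|x_{n+1}\|/\ell_n$ exists and*
$$\nu\le\delta(T)\le\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n\le(1+10\sqrt\Theta)\,\nu .$$

Under each of the sufficient conditions quoted above, $\sigma_n\to\infty$ and $\{\theta_n\}$ is bounded. Hence, in each case, boundedness of $\{x_n\}$ can be weakened to $\|x_n\|=o(\tau_n)$, and this weaker condition is also necessary for $r_n\to0$. On the other hand, the conclusion of Theorem BRS fails for some parameters allowed by Theorem KCZ; see Corollary 12.

Our upper bounds build on the comparison of iterates with random walks in [1, 5, 6]. The walk that arises here can jump over its absorbing state, and $e_n$ measures the resulting loss. Our examples use a version of the recursive transport metrics of Bravo and Cominetti [4] and Bravo, Champion and Cominetti [3]; see also [7]. We also use McShane's theorem [14]: a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space.

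The proofs rest on eight lemmas. In Lemmas 3, 4 and 6, $T$ is a nonexpansive self-mapping of a whole Banach space $Y$. The first lemma adapts an argument of Kohlberg and Neyman [13].

**Lemma 3.** *If $\ell_n\to\infty$, then $\|x_{n+1}\|/\ell_n\to\delta(T)$.*

**Proof.** Suppose that $z\in Y$ and $c\in\mathbb R$ satisfy $\|Tu-z\|\le\|u-z\|+c$ for all $u\in\{x_j,y_j:j\le n\}$. Then $\|y_j-z\|\le\|x_j-z\|+s_jc$, and so
$$\|x_{n+1}-z\|\le\|x_1-z\|+c\,\ell_n.\tag{2}$$
For any $z$ we may take $c=\|z-Tz\|$. This gives $\limsup\|x_{n+1}\|/\ell_n\le\delta(T)$.

Now fix $n$ and $\varepsilon>0$. The contraction principle gives $z$ with $Tz=(1+\varepsilon)z$, and then $\varepsilon\|z\|\ge\delta(T)$. For every $u$,
$$(1+\varepsilon)\|Tu-z\|\le\|u-z\|+\varepsilon\|Tu\|,\qquad\varepsilon\|Tu-z\|\ge\delta(T)-\varepsilon\|Tu\|.$$
Thus (2) holds with $c=-\delta(T)+2\varepsilon\max_{j\le n}\max\{\|Tx_j\|,\|Ty_j\|\}$, whence $\|x_{n+1}-x_1\|\ge-c\,\ell_n$. Letting $\varepsilon\to0$ gives $\|x_{n+1}-x_1\|\ge\delta(T)\ell_n$. □

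We next keep track of how often $T$ is applied in forming a point. Write $\mathbf 1_p$ for the indicator of a point $p$, and also for the unit mass at $p$. For a finitely supported probability measure $\mu$ on $\mathbb N_0=\{0,1,\dots\}$, let $\mu'$ be its shift one unit to the right, and put $\mu(f)=\sum_k\mu(k)f(k)$.

For $x\in Y$, let $\mathcal S(x)$ be the smallest convex set of pairs $(u,\mu)$ that contains $(x,\mathbf 1_0)$ and is invariant under $(u,\mu)\mapsto(Tu,\mu')$. We call $f:\mathbb N_0\to\mathbb R$ a *majorant at $x$* if
$$\|u-x\|\le\mu(f)\qquad\text{for all }(u,\mu)\in\mathcal S(x).$$
In that case $\|Tx-x\|\le f(1)$, and every larger function is also a majorant.

By minimality, $\mathcal S(x)$ is the convex hull of $(x,\mathbf 1_0)$ and the pairs $(Tu,\mu')$ with $(u,\mu)\in\mathcal S(x)$. An inequality of the form $\|u-z\|\le\mu(h)$ therefore holds on $\mathcal S(x)$ once it holds on these generating pairs.

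Let $\xi_n,\xi_n'$ be independent random variables, each taking the values $0,1,2$ with probabilities $1-t_n$, $q_n$, $t_ns_n$. For $F:\mathbb Z\to\mathbb R$, put
$$K_nF(k)=\mathbb E\,F(k+\xi_n-\xi_n').$$

**Lemma 4.** *Let $\rho\ge0$, and let $F$ be even, with $F(0),F(1),F(2)\ge0$. Suppose that $f(k)=\rho k+F(k)$ is a majorant at $x_n$. If*
$$\widehat F(0)\ge0,\qquad\widehat F(k)\ge K_nF(k)+2\rho e_n\mathbf 1_1(k)\quad(k\ge1),$$
*then $\rho k+\widehat F(k)$ is a majorant at $x_{n+1}$.*

**Proof.** We drop the index $n$ and write $\hat x=x_{n+1}$. With $c=\min\{s,t\}$, we have
$$\hat x-y=c(Ty-Tx)+(t-c)(Ty-x)+(s-c)(x-Tx).$$
The three vectors in parentheses have norms at most $sf(1)$, $(1-s)f(1)+sf(2)$ and $f(1)$, respectively. Hence $\|\hat x-y\|\le b(f)$, where
$$b(f)=\big(s+t(1-s)-2c(1-s)\big)f(1)+s(t-c)f(2).$$

Let $p$ be the law of $\xi$. Then $(\hat x,p)\in\mathcal S(x)$. By minimality, $(u,\mu)\in\mathcal S(\hat x)$ implies $(u,\mu*p)\in\mathcal S(x)$. With $g(k)=\mathbb Ef(k+\xi)$, it follows that
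$$\|u-x\|\le\mu(g)\quad\text{on }\mathcal S(\hat x).$$
Define $h(0)=b(f)$ and $h(k)=(1-s)g(k)+sg(k-1)$ for $k\ge1$. Since
$$\|Tu-y\|\le(1-s)\|Tu-x\|+s\|u-x\|,$$
the inequality $\|u-y\|\le\mu(h)$ holds on the generating pairs, and hence on $\mathcal S(\hat x)$. In the same way,
$$\|Tu-\hat x\|\le(1-t)\|Tu-x\|+t\|u-y\|$$
shows that a majorant at $\hat x$ is given by
$$\hat f(0)=0,\qquad\hat f(k)=(1-t)g(k)+t\,h(k-1)\quad(k\ge1).$$

For $k\ge2$ we have $\hat f(k)=\rho k+KF(k)$. In $\hat f(1)$, the coefficient of $\rho$ is
$$(1-t)(1+t+ts)+t(s+t+ts-2c)=1+2t(s-c)=1+2e,$$
and the remaining part is $(1-t)\mathbb EF(1+\xi)+t\,b(F)$. Using $c\ge ts$ and the assumptions on $F$, we get
$$\begin{aligned}b(F)&\le\big(s+t(1-s)-2ts(1-s)\big)F(1)+ts(1-s)F(2)\\&\le(1-s)\,\mathbb EF(\xi)+s\,\mathbb EF(\xi-1).\end{aligned}$$
Therefore $\hat f(1)\le\rho+2\rho e+KF(1)$, as required. □

To solve this recursion, put
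$$v_n=t_ns_n(1-t_n),\qquad P_n(\omega)=1-t_n+q_n\omega+t_ns_n\omega^2 .$$
Direct calculation gives
$$e_n\le v_n,\qquad w_n+v_n=t_n(1-t_n)+t_n^2s_n(1-s_n)\le t_n.\tag{3}$$
For real $\phi$, write $\omega=\exp(\mathrm i\phi)$ and $\alpha=2-2\cos\phi$, so that $\alpha(4-\alpha)=4\sin^2\phi$. The operator $K_n$ multiplies the function $k\mapsto\cos k\phi$ by
$$\chi_n(\phi)=|P_n(\omega)|^2=1-\alpha w_n-\alpha(4-\alpha)v_n\in[0,1].\tag{4}$$

**Lemma 5.** *Fix $N$ and let $\theta=\max_{n\le N}\theta_n$. There are even functions $G_1,\dots,G_{N+1}:\mathbb Z\to[0,10\sqrt\theta\,]$ such that*
$$G_{n+1}(k)=K_nG_n(k)+2e_n\mathbf 1_1(k)\qquad(k\ge1,\ n\le N).$$

**Proof.** Define functions of $\phi$ by $H_1=0$ and $H_{n+1}=\chi_nH_n+e_n$, and set
$$G_n(k)=5\sqrt\theta-\frac1\pi\int_{-\pi}^{\pi}\alpha H_n\cos k\phi\,d\phi .$$
The integral $\frac1\pi\int_{-\pi}^\pi\alpha\cos k\phi\,d\phi$ equals $-2$ for $k=1$ and $0$ for $k\ge2$. This proves the recursion.

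To bound $G_{n+1}$, put $c_j=\prod_{l=j+1}^n\chi_l$. Then $0\le c_1\le\dots\le c_n=1$ and $H_{n+1}=\sum_{j\le n}c_je_j\ge0$. Multiply the inequality
$$E([m,n])\le\theta\big(1+W([m,n])\big)$$
by $c_1$ for $m=1$ and by $c_m-c_{m-1}$ for $2\le m\le n$. Adding, we obtain
$$H_{n+1}\le\theta\Big(1+\sum_{j\le n}c_jw_j\Big).$$
By (3), (4) and telescoping,
$$\alpha\sum_{j\le n}c_jw_j+\alpha(4-\alpha)H_{n+1}\le\sum_{j\le n}c_j(1-\chi_j)\le1 .$$
These two inequalities give $\alpha H_{n+1}\big(1+\theta(4-\alpha)\big)\le\theta(1+\alpha)\le5\theta$. Consequently,
$$\frac1\pi\int_{-\pi}^\pi\alpha H_{n+1}\,d\phi\le\frac1\pi\int_{-\pi}^\pi\frac{5\theta\,d\phi}{1+2\theta+2\theta\cos\phi}=\frac{10\theta}{\sqrt{1+4\theta}}\le5\sqrt\theta .$$
Hence $0\le G_{n+1}\le10\sqrt\theta$. □

**Lemma 6.** *Let $\rho,\kappa\ge0$, and suppose that $\rho k+\kappa$ is a majorant at $x_1$. If $\sigma_N>0$, then*
$$r_{N+1}\le L_N\big(\rho+3\kappa/\sqrt{\sigma_N}\big).$$

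**Proof.** Take $G_n$ from Lemma 5. By Lemma 4 and induction, $\rho k+\kappa+\rho G_n(k)$ is a majorant at $x_n$ for $n\le N+1$. Thus $r_{N+1}\le L_N\rho+\kappa$, which suffices if $\sigma_N\le9$.

Suppose that $\sigma_N>9$. Put
$$\phi=\sigma_N^{-1/2}<\tfrac13,\qquad\lambda_n=\prod_{j<n}\chi_j(\phi),\qquad\lambda=\lambda_{N+1}.$$
Here $\alpha\ge0.9\phi^2$ and $4-\alpha\ge1$. So (3) and (4) give $\lambda\le\exp(-\alpha\sigma_N)<1/2$. Define
$$\tilde\rho=\rho+2\kappa\phi,\qquad F_n(k)=2\kappa(\lambda_n\cos k\phi-\lambda\cos2\phi)+\tilde\rho\,G_n(k).$$
For $n\le N+1$, the function $F_n$ is even, and it is nonnegative at $0,1,2$ because $\lambda_n\ge\lambda$. For $n\le N$ and $k\ge1$,
$$F_{n+1}(k)=K_nF_n(k)+2\tilde\rho e_n\mathbf 1_1(k).$$
Moreover, for $k\ge0$,
$$\tilde\rho k+F_1(k)\ge\rho k+2\kappa\big(k\phi+\cos k\phi-\tfrac12\big)\ge\rho k+\kappa .$$
By Lemma 4 and induction, $\tilde\rho k+F_{N+1}(k)$ is a majorant at $x_{N+1}$. Evaluating it at $1$ yields
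$$r_{N+1}\le L_N\tilde\rho+\kappa(\cos\phi-\cos2\phi)\le L_N(\rho+3\kappa\phi).\qquad\square$$

We turn to the mappings that will prove necessity.

**Lemma 7.** *For each $\Delta\in[1,\infty]$ there are a convex subset $C_\Delta$ of a normed space and an isometric mapping $T:C_\Delta\to C_\Delta$ such that $0\in C_\Delta$, $\operatorname{diam}C_\Delta\le\Delta$, $\|T0\|=1$, and the following hold.*

(a) *For each $x\in C_\Delta$, the function $y\mapsto\|Tx-y\|$ is affine on $C_\Delta$.*

(b) *Let $S$ be a nonexpansive self-mapping of a convex subset $B$ of a normed space, with $\operatorname{diam}B\le\Delta$. Let $z\in B$ satisfy $\|z-Sz\|\le1$. Then there is an affine nonexpansive mapping $\Phi:C_\Delta\to B$ with $\Phi0=z$ and $\Phi T=S\Phi$.*

**Proof.** For a metric space $(M,d)$, let $\mathcal P(M)$ be the set of its finitely supported probability measures. On finitely supported signed measures of total mass zero, use the Kantorovich–Rubinstein norm
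$$\|\mu\|=\sup\{\mu(h):h:M\to\mathbb R\text{ is $1$-Lipschitz}\}.$$
By McShane's theorem, enlarging $M$ does not change this norm. We have $\operatorname{diam}\mathcal P(M)\le\operatorname{diam}M$, and
$$\|\mathbf 1_p-y\|=\sum_{p'}y(p')\,d(p,p')\qquad(p\in M,\ y\in\mathcal P(M)),\tag{5}$$
the supremum being attained at $h=-d(p,\cdot)$.

Start with $M_0=\{o\}$. Let $M_{k+1}$ be the disjoint union of $\{o\}$ and $\mathcal P(M_k)$, with
$$d(x,y)=\|x-y\|,\qquad d(o,x)=\min\{\Delta,\,1+\|x-\mathbf 1_o\|\}\qquad(x,y\in\mathcal P(M_k)).$$
Inductively, all distances are at most $\Delta$, and
$$|d(o,x)-d(o,y)|\le d(x,y)\le d(o,x)+d(o,y).$$
So $d$ is a metric. Again by induction, $M_k$ is a metric subspace of $M_{k+1}$. The union $M$ of these spaces is the disjoint union of $\{o\}$ and $\mathcal P(M)$.

Take $C_\Delta=\mathcal P(M)$, with the origin placed at $\mathbf 1_o$, and put $Tx=\mathbf 1_x$. By (5), $T$ is isometric, $\|T0\|=1$, and (a) holds.

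For (b), define $\psi:M\to B$ and $\Phi:\mathcal P(M)\to B$ recursively by
$$\psi(o)=z,\qquad\Phi x=\sum_px(p)\psi(p),\qquad\psi(x)=S\Phi x .$$
Then $\Phi$ is affine, $\Phi0=z$ and $\Phi T=S\Phi$. Suppose that $\psi$ is nonexpansive on $M_k$. Composing it with linear functionals of norm one shows that $\Phi$ is nonexpansive on $\mathcal P(M_k)$. For $x\in\mathcal P(M_k)$ we also have
$$\|z-S\Phi x\|\le\min\{\Delta,1+\|z-\Phi x\|\}\le d(o,x).$$
So $\psi$ is nonexpansive on $M_{k+1}$, and induction completes the proof. □

In Lemmas 8 and 9, $\{x_n\}$ is the Ishikawa sequence in $C_\Delta$ with $x_1=0$.

**Lemma 8.** *Let $I=[m,N]$ satisfy $Q(I)\le2$, and put $\rho=\max_{m\le k\le N+1}r_k$.*

(a) *If $\Delta\ge2N+1$, then $\rho\ge\sqrt{E(I)}/18$.*

(b) *If $\Delta=1$ and $\tau_N\ge1$, then $15\rho\ge1-\exp\big(-E(I)/(16\tau_N)\big)-\tau_N^{-1/2}$.*

**Proof.** Let $0<\phi\le1$ and $\omega=\exp(\mathrm i\phi)$. For $m\le j,k\le N+1$, put
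$$\zeta_j=\prod_{l=m}^{j-1}P_l(\omega),\qquad Q_j=\sum_{l=m}^{j-1}q_l,$$
$$R(j,k)=\|Tx_j-x_k\|,\qquad U(j,k)=1-\operatorname{Re}(\omega\zeta_j\overline{\zeta_k}).$$
We first show that, if $\beta\ge0$ and
$$R(j,m)\ge\beta|1-\omega\zeta_j|\qquad(m\le j\le N+1),\tag{6}$$
then
$$5\rho\ge\beta\big(1-\exp(-\phi^2E(I))-4\phi\big).\tag{7}$$

Let $k\le N$. Since $T$ is isometric,
$$\|Tx_j-Ty_k\|=\|x_j-y_k\|\ge R(k,j)-(1-s_k)r_k.$$
Lemma 7(a) now gives
$$R(j,k+1)\ge(1-t_k)R(j,k)+t_kR(k,j)-q_k\rho .$$
From $P_k(\omega)=1-t_k+t_k\omega^2+q_k(\omega-\omega^2)$ and $|\zeta_j|,|\zeta_k|\le1$, we get
$$U(j,k+1)\le(1-t_k)U(j,k)+t_kU(k,j)+q_k\phi .$$
By induction on $j+k$, with (6) covering the case $k=m$, it follows that
$$R(j,k)\ge\beta U(j,k)-(\rho+\beta\phi)(Q_j+Q_k).$$
Taking $j=k=N+1$ yields $\rho\ge\beta(1-|\zeta_{N+1}|^2)-4(\rho+\beta\phi)$. By (3), (4) and $2\sin\phi\ge\phi$, we have $|\zeta_{N+1}|^2\le\exp(-\phi^2E(I))$. This proves (7).

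(a) Apply Lemma 7(b) with $B=[0,2N+1]$, $Su=\min\{u+1,2N+1\}$ and $z=0$. For $j\le N+1$ we have $\Phi x_j=\ell_{j-1}$ and $\Phi Tx_j=\ell_{j-1}+1$, where $\ell_0=0$. In particular $\rho\ge1$, so we may assume $E(I)\ge1$.

Take $\phi=E(I)^{-1/2}$. Since $|P_l(\omega)|\le1$ and $|1-P_l(\omega)|\le\phi\,t_l(1+s_l)$,
$$|1-\omega\zeta_j|\le\phi(1+\ell_{j-1}-\ell_{m-1})\le\phi R(j,m).$$
Thus (6) holds with $\beta=1/\phi$, and (7) gives $9\rho\ge5\rho+4\ge\frac12\sqrt{E(I)}$.

(b) Take $\phi=1/(4\sqrt{\tau_N})$. Apply Lemma 7(b) to the rotation $Su=\omega u$ of the disc $|u|\le1/2$ in $\mathbb C$, with $z=1/2$. Then $\Phi x_j=\frac12\prod_{l<j}P_l(\omega)$, so (6) holds with $\beta=|\Phi x_m|$. By (3) and (4), $1-\chi_l\le4\phi^2t_l$. Hence
$$4\beta^2=\prod_{l<m}\chi_l\ge1-4\phi^2\tau_N=\tfrac34 .$$
So $\beta\ge1/3$, and the assertion follows from (7) and $\rho\ge0$. □

**Lemma 9.** *Let $\Delta=\infty$. Then $\delta(T)=1$. If $J=[m,N]$ and $\sum_{j=m+1}^Nt_j\le\gamma\le1/2$, then*
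$$E(J)\le r_{N+1}-1+\gamma\,\tau(J).$$

**Proof.** Lemma 7(b) provides an affine nonexpansive $\Phi:C_\infty\to\mathbb R$ with $\Phi Tx=\Phi x+1$. Hence $\|x-Tx\|\ge1$ for all $x$, with equality at $0$.

Put $A(x,y)=\|x-y\|-\Phi x+\Phi y\ge0$. Then $A(Tx,Ty)=A(x,y)$. By Lemma 7(a), both $A(Tx,\cdot)$ and $A(\cdot,Tx)$ are affine. With $\pi_l=t_l\prod_{k=l+1}^N(1-t_k)$, we have the convex combinations
$$x_{N+1}=\Big(\prod_{l=j}^N(1-t_l)\Big)x_j+\sum_{l=j}^N\pi_lTy_l\qquad(j\le N).\tag{8}$$
Using (8) with $j=m$, we obtain
$$r_{N+1}-1=A(Tx_{N+1},x_{N+1})\ge\sum_{j\in J}\pi_jA(x_{N+1},y_j).\tag{9}$$

Let $g_j=s_j-\sum_{l=j}^Nt_l$, and suppose that $g_j>0$. The coefficient of $x_j$ in (8) is at least $1-s_j+g_j$. So $x_{N+1}=(1-s_j)x_j+s_jb$, where $b$ is a convex combination of points of $C_\infty$ that gives weight at least $g_j/s_j$ to $x_j$. Therefore
$$A(x_{N+1},y_j)=s_jA(b,Tx_j)\ge g_jA(x_j,Tx_j)=g_j(r_j+1)\ge2g_j .$$
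Thus $A(x_{N+1},y_j)\ge2g_j^+$ in all cases. For $j\in J$ we have $2\pi_j\ge2(1-\gamma)t_j\ge t_j$ and $g_j^+\ge(s_j-t_j)^+-\gamma$. Substitution in (9) proves the lemma. □

The last lemma concerns only the parameters. For $M\le n$, let
$$\theta_{M,n}=\max_{M\le m\le n}\frac{E([m,n])}{1+W([m,n])}.$$
Under (1), $w_j\ge(1-\bar t)q_j$ and $(1-\bar t)t_j\le t_j(1-t_j)\le e_j+q_j$. Hence every interval $I$ satisfies
$$(1-\bar t)Q(I)\le W(I),\qquad(1-\bar t)^2\tau(I)\le E(I)+W(I).\tag{10}$$

**Lemma 10.** *Assume (1) and fix $M$.*

(a) *We have $\limsup_n\theta_{M,n}=\Theta$ and $\limsup_n\theta_{M,n}/\tau_n=\limsup_n\theta_n/\tau_n$.*

(b) *For each $n\ge M$, some interval $I\subset[M,n]$ satisfies $Q(I)\le2$ and $E(I)\ge(1-\bar t)\theta_{M,n}$.*

**Proof.** Since $e_j\le1$,
$$\theta_{M,n}\le\theta_n\le\theta_{M,n}+\frac{M}{1+W([M,n])}.$$
This gives the second equality in (a), and also the first if $\sum w_j=\infty$. If $\sum w_j<\infty$, then $\sum e_j=\infty$ by (10), and both $\theta_{M,n}$ and $\theta_n$ tend to infinity.

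For (b), let $J=[m,n]$ attain $\theta_{M,n}$. Divide $J$ from left to right, ending each piece as soon as its $Q$-sum reaches $1$. There are at most $1+Q(J)$ pieces, each with $Q$-sum at most $2$. By (10), one of them satisfies
$$E(I)\ge\frac{E(J)}{1+Q(J)}\ge(1-\bar t)\theta_{M,n}.\qquad\square$$

**The proof of Theorem 2.** Embed $X$ linearly and isometrically in $Y=\ell^\infty(\Gamma)$, where $\Gamma$ is the unit ball of $X^*$. McShane's theorem, applied in each coordinate, extends $T$ to a nonexpansive mapping $\widetilde T:Y\to Y$.

(a) Let $z\in Y$ and $\rho=\|z-\widetilde Tz\|$. The pairs $(u,\mu)$ with
$$\|u-z\|\le\|x_1-z\|+\rho\sum_kk\mu(k)$$
form a convex invariant set containing $(x_1,\mathbf 1_0)$. Hence $\rho k+2\|x_1-z\|$ is a majorant at $x_1$, and Lemma 6 applies.

(b) Follow $\widetilde T$ by coordinatewise truncation to the closed ball of radius $\kappa$ about $x_1$. The resulting mapping is nonexpansive, takes its values in that ball, and agrees with $T$ at every $x_k$ and $y_k$. For this mapping the constant $\kappa$ is a majorant at $x_1$. Apply Lemma 6 with $\rho=0$.

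(c) Since $\ell_n\ge\sigma_n\to\infty$, Lemma 3 shows that $\nu$ exists and that
$$\nu=\delta(\widetilde T)\le\delta(T)\le r_n.$$
Apply (a) to $\widetilde T$ and the sequence $x_M,x_{M+1},\dots$. As $\theta_{M,n}\le\theta_n$, we get
$$\limsup_{n\to\infty}r_n\le\Big(1+10\sup_{n\ge M}\sqrt{\theta_n}\Big)\|z-\widetilde Tz\|\qquad(z\in Y).$$
Take the infimum over $z$ and let $M\to\infty$. □

**The proof of Theorem 1.** By (1), $\sigma_n\ge(1-\bar t)\tau_n\to\infty$. Sufficiency in (a) and (b) therefore follows from Theorem 2(c).

If $\{x_n\}$ is bounded, then so are $\{Tx_n\}$, $\{y_n\}$ and $\{Ty_n\}$. If also $\theta_n/\tau_n\to0$, then $\max_{k\le n}\theta_k/\tau_n\to0$, because $\tau_n$ is nondecreasing and unbounded. Theorem 2(b) gives sufficiency in (c).

*Necessity in (a).* Suppose that $r_n\to\delta(T)=1$ for the sequence in $C_\infty$ starting at $0$. Let $0<\eta\le1/2$ and $\gamma=\eta(1-\bar t)^2/2$. Choose $M$ such that $r_{N+1}\le1+\gamma^2$ for all $N\ge M$.

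Let $I$ be a finite interval contained in $[M,\infty)$. Divide it from right to left into intervals $J=[m,N]$, each as long as possible subject to $\sum_{j=m+1}^Nt_j\le\gamma$. Every piece except possibly the leftmost has $\tau(J)>\gamma$, so there are at most $1+\tau(I)/\gamma$ pieces. Lemma 9 and (10) give
$$E(I)\le\gamma^2+2\gamma\tau(I)\le\eta\big(1+E(I)+W(I)\big).$$
Thus $\theta_{M,n}\le2\eta$ for all $n\ge M$. By Lemma 10(a), $\Theta\le2\eta$. Since $\eta$ is arbitrarily small, $\theta_n\to0$.

*Necessity in (b).* Suppose that $\Theta=\infty$. By Lemma 10, there are intervals $I_j=[m_j,N_j]$ with
$$m_j\ge j,\qquad Q(I_j)\le2,\qquad E(I_j)\ge j^2 .$$
Let $X_j$, $D_j$ and $T_j$ be the space, set and mapping of Lemma 7 for $\Delta=2N_j+1$. Since $D_j$ is bounded and convex, Theorem 2(b) with the constant parameters $t=1/2$, $s=0$ shows that $\delta(T_j)=0$.

Let $X$ be the space of sequences $x=(x^j)$ with $x^j\in X_j$ and
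$$\|x\|=\sup_j\|x^j\|/j<\infty .$$
Put $D=\{x\in X:x^j\in D_j\text{ for all }j\}$ and $Tx=(T_jx^j)$. Since $\|T_jx^j\|\le1+\|x^j\|$, this is an isometric self-mapping of the convex set $D$.

Given $k$, choose $x^j$ with $\|x^j-T_jx^j\|\le1/k$ for $j\le k$, and let $x^j=0$ for $j>k$. Then $\|x-Tx\|\le1/k$. Hence $\delta(T)=0$.

The Ishikawa sequence starting at $0$ is computed coordinatewise. By Lemma 8(a) in the $j$th coordinate, $r_n\ge1/18$ for some $n\ge m_j$. So $r_n\not\to0$.

*Necessity in (c).* Suppose that $\limsup\theta_n/\tau_n>0$. By Lemma 10, there are $c>0$ and intervals $I=[m,N]$, with $m$ arbitrarily large, such that $Q(I)\le2$ and $E(I)\ge c\,\tau_N$. For the sequence starting at $0$ in the bounded set $C_1$, Lemma 8(b) gives
$$\limsup_{n\to\infty}r_n\ge\frac{1-\exp(-c/16)}{15}>0 .$$

Finally, in each example we may complete the space and extend $T$ to the closure of its domain. This changes neither $\delta(T)$ nor the Ishikawa sequence. □

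The two corollaries below give conditions that can be read directly from the parameters.

**Corollary 11.** *Assume (1) and $\limsup s_n<1$. For any Ishikawa sequence, the following are equivalent:*

(a) $r_n\to0$;

(b) $\delta(T)=0$;

(c) $\liminf_n\|x_n\|/\tau_n=0$.

*If the sequence is bounded, then $r_n=O(\tau_n^{-1/2})$.*

**Proof.** Choose $s<1$ with $s_n\le s$ for large $n$. For these $n$,
$$e_n\le t_n\le\frac{w_n}{(1-s)(1-\bar t)},$$
so $\{\theta_n\}$ is bounded. Since $\tau_n\le\ell_n\le2\tau_n$ and $\tau_{n+1}/\tau_n\to1$, Theorem 2(c) shows that each of the three statements is equivalent to $\nu=0$. The rate follows from Theorem 2(b). □

**Corollary 12.** *Under (1), the relation $r_n\to\delta(T)$ always holds if either $\sum t_n(s_n-t_n)^+<\infty$ or $s_n\to0$. For constant parameters $t_n=t\in(0,1)$ and $s_n=s\in[0,1]$, it always holds if and only if $s\le t$.*

**Proof.** In the first case, $\theta_{M,n}\le\sum_{j\ge M}e_j$. In the second, $e_j\le s_jw_j/((1-s_j)(1-\bar t))$ for large $j$. In both cases $\sup_n\theta_{M,n}\to0$ as $M\to\infty$, so $\Theta=0$ by Lemma 10(a).

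For constant parameters, $\theta_n=0$ if $s\le t$, while $\theta_n\ge e_1/(1+w_1)>0$ if $s>t$. Apply Theorem 1(a). □

**Remark 1.** The three conditions in Theorem 1 are distinct. Take $t_n=1/2$. For a constant $s_n=s\in(1/2,1)$, the condition in (b) holds and the one in (a) fails.

Now let $s_n=1-n^{-p}$ with $0<p\le1$. Then $\theta_n$ has exact order $n^p$. The upper bound follows from $e_j\le1/4\le n^pw_j$ for $j\le n$, and the lower bound from the last $\lfloor n^p/2\rfloor$ indices of $[1,n]$. For $p<1$, the condition in (c) holds and the one in (b) fails. For $p=1$, even the condition in (c) fails, although $\sum t_n(1-s_n)=\infty$.

**Remark 2.** The growth $\sqrt\Theta$ in Theorem 2(c) has the right order for large $\Theta$. Under (1), Lemmas 8(a) and 10 show that the sequence in $C_\infty$ starting at $0$ satisfies
$$\limsup_{n\to\infty}r_n\ge\tfrac1{18}\sqrt{(1-\bar t)\Theta}\;\delta(T).$$
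The numerical constants have not been optimized. For $s_n=0$, the constant $1/\sqrt\pi$ of [6] is better than the constant $3$ of Theorem 2(b), and it is sharp [4]. The necessity statements of Theorem 1 are asserted only under (1), and they concern the class of all normed spaces.

We close with convergence of the iterates, which follows by the standard arguments of [11, 15, 16]. Let $F(T)$ be the set of fixed points of $T$. The mapping satisfies *Condition (A)* if $F(T)\ne\emptyset$ and $\|x-Tx\|\ge g(d(x,F(T)))$ on $D$, for some nondecreasing $g$ that is positive on $(0,\infty)$. The space satisfies *Opial's condition* if $\limsup\|u_n-u\|<\limsup\|u_n-z\|$ whenever $u_n\to u$ weakly and $z\ne u$.

**Theorem 13.** *Assume (1) and $\theta_n/\tau_n\to0$, and let $\{x_n\}$ be an Ishikawa sequence.*

(a) *If $D$ is compact, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

(b) *The same holds if $X$ is a Banach space, $D$ is closed and $T$ satisfies Condition (A).*

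(c) *If $X$ is a Banach space satisfying Opial's condition and $D$ is weakly compact, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Proof.** For every $p\in F(T)$, the sequence $\|x_n-p\|$ is nonincreasing. In all three cases $\{x_n\}$ is bounded, so $r_n\to0$ by Theorem 1(c).

In (a), any cluster point is fixed, and hence is the limit of the whole sequence.

In (b), $d(x_n,F(T))\to0$ and $\|x_{n+k}-x_n\|\le2d(x_n,F(T))$. So $\{x_n\}$ converges in $D$, and its limit is fixed.

In (c), every subsequence has a further subsequence converging weakly in $D$. If $x_{n_k}\to p$ weakly, then $\limsup\|x_{n_k}-Tp\|\le\limsup\|x_{n_k}-p\|$, so Opial's condition gives $Tp=p$. Two distinct such limits $p,p'$ would satisfy both $\lim\|x_n-p\|<\lim\|x_n-p'\|$ and the reverse inequality. Hence there is only one, and the sequence converges weakly to it. □
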